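\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\MQ}{\mathtt{MQStat}^k_\tau}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Query Complexity of Learning Stabilizer States\\ from Multi-Copy Quantum Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

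\begin{document}
\maketitle

\begin{abstract}
\noindent
Nietner's framework of evaluation queries (2023) shows that learning an $n$-qubit stabilizer state from two-copy quantum statistical queries (QSQs) takes exponentially many queries. He conjectured that no constant number of copies per query makes the problem easy. We prove the conjecture and determine the query complexity for every number of copies. With $k$ copies per query and tolerance $\tau<1/2$ it is
\[
\Theta\big(1+n^2/\log(1/\tau)+\tau^2\,2^{n-k}\big),
\]
with absolute constants. The optimum is attained without entangling the copies.

We also determine the dependence on the success probability $\beta$, down to $\beta=2^{-c\log^2(\tau^22^{n-k})}$ in the hard regime. The last term is multiplied by $(1+r)2^{-r}$, where $r=\sqrt{2\log(1/\beta)}$, whereas Nietner's bound loses a factor $\beta$. For this we extend his general lower bound to a reference function that changes during the interaction, and combine it with global hypercontractivity.
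\end{abstract}

\section{Introduction}

Stabilizer states are easy to learn from copies \cite{Mon17}, and $n+O(1)$ copies are now known to be optimal for a small constant error probability \cite{CCLW26,HL26}. They are hard to learn from statistics. A statistical algorithm in the sense of Kearns \cite{Kea98} sees only expectation values, each up to a tolerance $\tau$. In the quantum version of this model \cite{AGY20}, stabilizer states require $\Omega(\tau^22^n)$ queries \cite{AHS23,Nie23}.

Nietner \cite{Nie23} connected the two settings through the oracle $\MQ(\rho)$. On input a Hermitian operator $O$ on $k$ copies with $\|O\|_{\rm op}\le1$, it returns a number within $\tau$ of $\tr[O\rho^{\otimes k}]$. Applying his general lower bound for evaluation queries, he showed that for $k=2$, learning a $\beta$ fraction of the stabilizer states takes $q$ queries with
\begin{equation}\label{eq:old}
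q+1=\Omega(\beta\tau^22^n).
\end{equation}
He conjectured that there is no efficient algorithm for any constant $k$ \cite[Section~1.3]{Nie23}.

In this work we replace \eqref{eq:old} by a bound that holds for every $k$ and is tight in all four parameters. Logarithms are to base two, and $\Stab(n)$ is the set of pure $n$-qubit stabilizer states.

\begin{theorem}[Query Complexity of Stabilizer Learning]\label{thm:main}
Let $n,k\ge1$, $\tau\in(0,1/2)$ and $\beta\in(0,1]$. Put
\begin{equation}\label{eq:param}
\Lambda=\tau^22^{n-k},\qquad r=\sqrt{2\log(1/\beta)},
\end{equation}
and assume $r\le\max\{2,10^{-6}\log\Lambda\}$. The number of queries to $\MQ$ needed to identify a uniformly random state in $\Stab(n)$ with probability at least $\beta$ is
\[
\Theta\left(1+\frac{n^2}{\log(1/\tau)}+(1+r)\,2^{-r}\,\tau^2\,2^{n-k}\right),
\]
with absolute implied constants. The lower bound holds for adaptive random algorithms. The upper bound is attained by a deterministic algorithm whose queries can be implemented by measuring each copy separately in a stabilizer basis.
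\end{theorem}

The assumption on $r$ holds for every $\beta\ge1/4$, so the theorem includes the worst case. It has three consequences.
\begin{enumerate}
\item At inverse polynomial tolerance, polynomially many queries suffice to learn $\Stab(n)$ if and only if $k\ge n-O(\log n)$. In particular, Nietner's conjecture is true.
\item Measurements that entangle the copies save at most a constant factor.
\item Hardness persists on very small sets of states. For example, let $k\le n/2$ and $\tau=1/\mathrm{poly}(n)$. Then learning even a $2^{-n}$ fraction of $\Stab(n)$, chosen by the learner, takes $\Theta(\sqrt n\,\tau^22^{n-k-\sqrt{2n}})$ queries.
\end{enumerate}

\subsection{Overview of Formalism}

The lower bound of \cite[Theorem~2.1]{Nie23}, adapted from Feldman \cite{Fel17}, answers every query according to one reference function. Each query removes a small amount of probability mass, and these losses are added up. The resulting bound is at most linear in $\beta$.

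Theorem~\ref{thm:general} tracks the success probability on a weighted family of sub-ensembles. Each query is answered according to the sub-ensemble on which the weighted success probability is largest. The loss per query may then be a small \emph{fraction} of what remains, which makes very small $\beta$ accessible. Nietner's deterministic and joint average-case bounds are the special case of a family with one member.

\subsection{Overview of Applications}

\paragraph{Related Work:} Arunachalam, Havlicek and Schatzki \cite{AHS23} proved single-copy QSQ lower bounds for quadratic functions and for approximate $2$-designs. Nietner's two-copy bound uses the fourth moments of the Clifford group. We know of no earlier superpolynomial lower bound for stabilizer states with $k\ge3$. Classical $k$-wise queries were studied by Blum, Kalai and Wasserman \cite{BKW03} and by Feldman and Ghazi \cite{FG17}. Chang, Caro, Larocca and West \cite{CCLW26} determined the sample complexity of stabilizer learning up to an additive constant, and Hayashi and Lu \cite{HL26} computed the optimal success probability from $k$ copies. Those two works restrict the total number of copies, while we restrict the number per query.

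\paragraph{Positive Results:} We reduce stabilizer learning to at most $3n$ parity problems. A single query eliminates about $k$ unknown bits by summing samples, and masks about $2\log(1/\tau)$ further bits with a bent function. The remaining bits are enumerated.

\paragraph{Hardness Results:} We pass to quadratic phase states, which are indexed by an abelian group. The Fourier coefficients of a query are indexed by symmetric matrices, and we show that they decay quickly with the rank. This alone proves the conjecture, by an elementary argument. For small $\beta$ we also use two inequalities of Evra, Kindler and Lifshitz \cite{EKL24}. Applied directly, they lose a factor $2^{O(r)}$. We avoid that loss by first removing a structured part of the query.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Copies per query & Previously & Theorem~\ref{thm:main}\\
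\hline\hline
$k=1,2$ & $\Omega(2^n)$ \cite{AHS23,Nie23} & $\Theta(2^n)$\\
\hline
$3\le k\le n$ & hardness conjectured for constant $k$ & $\Theta(2^{n-k}+n^2)$\\
\hline
$k\ge n+O(1)$ & $O(n^2)$ by \cite{Nie23} with \cite{CCLW26} & $\Theta(n^2)$\\
\hline
\end{tabular}
\caption{Learning $\Stab(n)$ at tolerance $\tau=1/10$. Table~2 of \cite{Nie23} lists $O(n)$ queries for linearly many copies. The reduction invoked there gives $\lceil\log|\Stab(n)|\rceil=\Theta(n^2)$, and Theorem~\ref{thm:main} shows that this is the correct order.}
\end{table}

\subsection{Discussion and future work}

We do not determine the complexity when $r$ exceeds the range of Theorem~\ref{thm:main}. The constant $10^{-6}$ comes from the constants in \cite{EKL24} and has not been optimized. Theorem~\ref{thm:simple} gives a lower bound with a moderate constant and no restriction on the parameters. For brickwork Clifford circuits of depth $d$, Corollary~\ref{cor:depth} raises Nietner's exponent $d/10$ to $\min\{d,n\}-k$. We leave the optimal exponent for shallow circuits open.

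\part{Formalism}

\section{General}

\subsection{Set-Up}

We use the setting of \cite{Nie23}. Let $(M,\mathrm d)$ be a metric space, $\mathcal X$ a set of queries and $\mathcal S\subseteq M^{\mathcal X}$ a finite set of sources. A learning problem $\mathcal Z$ assigns to each $s\in\mathcal S$ a set $\mathcal Z(s)\subseteq\mathcal T$ of solutions. Write $\mathcal Z_t=\{s:t\in\mathcal Z(s)\}$. An evaluation oracle for $s$ answers a query $x$ by any $v$ with $\mathrm d(v,s(x))\le\tau$. Its choice may depend on the transcript so far, but not on the private randomness of the algorithm.

Queries and outputs have finite classical descriptions. We do not restrict computation, so quantum algorithms are included among the random ones.

\begin{definition}[Success Profile]
The \emph{Success Profile} $g_\A(s)$ of an algorithm $\A$ is the infimum, over all evaluation oracles for $s$, of the probability that $\A$ outputs an element of $\mathcal Z(s)$. We say that $\A$ succeeds with probability $\beta$ over a distribution $\mu$ if $\E_{s\sim\mu}[g_\A(s)]\ge\beta$.
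\end{definition}

This is the joint average-case notion of \cite{Nie23}. If $\A$ succeeds with probability $\alpha$ on a $\beta$ fraction of the sources, then it succeeds with probability $\alpha\beta$ in this sense.

\subsection{Average-Case Lower Bound with a Moving Reference}

The next theorem is an adversary argument of the kind familiar from exact learning \cite{Heg95}. We apply it to success profiles so that it covers random algorithms. For a measure $\lambda$ on $\mathcal S$ write $\lambda(g)=\sum_s\lambda(s)g(s)$.

\begin{theorem}[Moving Reference Lower Bound]\label{thm:general}
Let $\mathcal M$ be a finite family of finite measures on $\mathcal S$ and put $\Phi(g)=\max_{\lambda\in\mathcal M}\lambda(g)$. Let $u,a\ge0$ and $p\in[0,1)$, and suppose:
\begin{enumerate}
\item[(i)] $\Phi(\one_{\mathcal Z_t})\le u$ for every $t\in\mathcal T$.
\item[(ii)] For every $g:\mathcal S\to[0,1]$ with $\Phi(g)>u$ there are $\lambda\in\mathcal M$ and $f\in M^{\mathcal X}$ such that $\lambda(g)=\Phi(g)$ and
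\[
\lambda\big(g\cdot\one[\mathrm d(s(x),f(x))>\tau]\big)\le p\,\Phi(g)+a\qquad\text{for all }x\in\mathcal X.
\]
\end{enumerate}
Then every algorithm $\A$ making at most $q$ queries satisfies $(1-p)^q\,\Phi(g_\A)\le u+qa$.
\end{theorem}

\begin{proof}
We may assume that $\A$ makes exactly $q$ queries and outputs an element of $\mathcal T$, whatever the answers. Put $B_q=(u+qa)(1-p)^{-q}$. We show $\Phi(g_\A)\le B_q$ by induction, using that $\Phi$ is convex. For $q=0$, the profile is a convex combination of the functions $\one_{\mathcal Z_t}$, so (i) applies.

For $q\ge1$, the algorithm draws a first query $x$. On answer $v$ it continues as an algorithm $\A_{x,v}$ with $q-1$ queries. Thus $g_\A=\E_x[g_x]$, where
\[
g_x(s)=\inf\{g_{\A_{x,v}}(s):\mathrm d(v,s(x))\le\tau\}.
\]
It suffices to show $\Phi(g_x)\le B_q$ for each $x$. This is clear if $\Phi(g_x)\le u$. Otherwise take $\lambda$ and $f$ from (ii). Wherever $f(x)$ is a valid answer we have $g_x\le g_{\A_{x,f(x)}}$, so
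\[
(1-p)\Phi(g_x)-a\le\lambda\big(g_x\cdot\one[\mathrm d(s(x),f(x))\le\tau]\big)\le\lambda(g_{\A_{x,f(x)}})\le B_{q-1}.
\]
Finally, $(B_{q-1}+a)/(1-p)\le B_q$.
\end{proof}

\begin{remark}\label{rem:old}
Take $\mathcal M=\{\mu\}$, $p=0$ and a fixed $f$. The theorem becomes
\begin{equation}\label{eq:additive}
\beta\le\sup_t\mu(\mathcal Z_t)+q\cdot\sup_x\Pr_{s\sim\mu}[\mathrm d(s(x),f(x))>\tau],
\end{equation}
which is \cite[Theorem~2.1 and Corollary~2.3]{Nie23}. For uniform $\mu$ on $\Stab(n)$, a fixed non-identity Pauli operator has each of the expectations $\pm1$ with probability $1/(2^{n+1}+2)$. So for every choice of $f$, the lower bound on $q$ from \eqref{eq:additive} is at most $\beta2^{n+2}$. At $\beta=2^{-n}$ this is a constant.
\end{remark}

We also need a standard counting bound; compare \cite{AGY20}.

\begin{lemma}[Counting Bound]\label{lem:count}
Let the sources take values in $[-1,1]$ and let $\mathcal Z(s)=\{s\}$. If an algorithm with $q$ queries succeeds with probability $\beta$ over the uniform distribution, then $\beta|\mathcal S|\le\lceil1/\tau\rceil^q$.
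\end{lemma}

\begin{proof}
Let the oracle round to a fixed grid of $\lceil1/\tau\rceil$ points. For each setting of the internal randomness there are at most $\lceil1/\tau\rceil^q$ possible outputs, and each is correct for at most one source.
\end{proof}

\part{Applications}

\section{Preliminaries}

The number $\gauss ab$ of $b$-dimensional subspaces of $\F^a$ satisfies $2^{b(a-b)}\le\gauss ab\le4\cdot2^{b(a-b)}$. We write $x_+=\max\{x,0\}$ and $\Delta(x)=x(x+1)/2$. Expectations and norms of functions refer to the uniform measure.

\subsection{Stabilizer States}

We use the following standard facts \cite{AG04,DD03}. Measuring a stabilizer state in the computational basis gives a uniform point of an affine subspace, called its support. Each affine subspace of dimension $D$ is the support of exactly $2^{D+\Delta(D)}$ stabilizer states. Moreover,
\begin{equation}\label{eq:number}
|\Stab(n)|=2^n\prod_{i=1}^n(2^i+1)\le4\cdot2^{n+\Delta(n)}.
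\end{equation}

\subsection{Quadratic Forms}

Let $\Q_n$ be the additive group of functions $Q_A(x)=x^TAx$ on $\F^n$, where $A\in\F^{n\times n}$. The monomials $x_ix_j$ with $i\le j$ form a basis, so $|\Q_n|=2^{\Delta(n)}$. The \emph{Phase States}
\[
\ket{\psi_Q}=2^{-n/2}\sum_x(-1)^{Q(x)}\ket x,\qquad Q\in\Q_n,
\]
are distinct stabilizer states.

The characters of $\Q_n$ are $\chi_N(Q_A)=(-1)^{\tr(NA)}$, where $N$ ranges over the symmetric matrices. In particular $\chi_{xx^T}(Q)=(-1)^{Q(x)}$. For $F:\Q_n\to\mathbb R$ write $F=\sum_N\widehat F(N)\chi_N$, and let $F^{=d}$ be the part of this sum with $\rank N=d$. We say that $F$ has degree at most $d$ if only ranks up to $d$ occur. These notions do not depend on the basis of $\F^n$.

\begin{definition}[Cells]
For a subspace $U\le\F^n$ let $\Q^U$ be the group of forms with $Q(x+u)=Q(x)$ for all $x$ and all $u\in U$. A \emph{Cell of Order $j$} is a coset of some $\Q^U$ with $\dim U=j$.
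\end{definition}

If $U$ is spanned by the last $j$ basis vectors, then $\Q^U=\Q_{n-j}$ consists of the forms in the first $n-j$ variables. This gives three facts.
\begin{enumerate}
\item[\textbf{C1}] A cell of order one has measure $2^{-n}$. Two distinct such cells are disjoint or meet in a cell of order two, which has measure $2^{1-2n}$.
\item[\textbf{C2}] The indicator of a cell of order one has degree at most two. Indeed, in the basis above it involves only matrices $N$ supported on the last row and column.
\item[\textbf{C3}] A cell $Q_0+\Q^U$ of order $j$ is a copy of $\Q_{n-j}$, whose cells of order $i$ are cells of order $j+i$ in $\Q_n$. Its states are the images of the $(n-j)$-qubit phase states under the isometry $\ket y\mapsto2^{-j/2}\sum_{z\in\F^j}(-1)^{Q_0(y,z)}\ket{y,z}$. Hence a $k$-copy query restricted to the cell is a $k$-copy query on $n-j$ qubits.
\end{enumerate}

\subsection{Global Hypercontractivity}

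A \emph{$d$-restriction} of $\F^{n\times n}$ is a coset of
\[
\mathcal K(U_1,U_2)=\{A:AU_1=0,\ A^TU_2=0\},\qquad\dim U_1+\dim U_2=d.
\]
A function $G$ on $\F^{n\times n}$ is \emph{$(d,\epsilon)$-global} if the mean of $|G|^2$ on every $d$-restriction is at most $\epsilon$. Its degree and its parts $G^{=d}$ are defined by the rank of $N$ in the characters $(-1)^{\tr(NA)}$, now with $N$ arbitrary. The following result extends work of Ellis, Kindler and Lifshitz \cite{EKL23}.

\begin{theorem}[Theorems 1.13 and 1.14 of \cite{EKL24}, over $\F$]\label{thm:ekl}
Let $G$ be $(d,\epsilon)$-global and let $\ell\ge4$ be a power of two.
\begin{enumerate}
\item[(a)] If $G$ has degree at most $d$, then $\|G\|_\ell^\ell\le2^{200d^2\ell^2}\|G\|_2^2\,\epsilon^{\ell/2-1}$.
\item[(b)] If $G$ takes values in $\{0,1\}$, then $\|G^{=d}\|_2^2\le2^{460d^2\ell}\,\E[G]\,\epsilon^{1-2/\ell}$.
\end{enumerate}
\end{theorem}

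We transfer it to quadratic forms.

\begin{lemma}[Hypercontractivity on $\Q_n$]\label{lem:hyper}
Let $n\ge2$ and let $\ell\ge4$ be a power of two.
\begin{enumerate}
\item[(a)] If $F:\Q_n\to\mathbb R$ has degree at most two and $|\E[F\mid C]|\le\theta$ for every cell $C$ of order one, then
\[
\|F\|_\ell^\ell\le2^{800\ell^2}\|F\|_2^2\,\big(\theta^2+8\|F\|_2^2\big)^{\ell/2-1}.
\]
\item[(b)] If $1\le d\le n$ and $h:\Q_n\to[0,1]$ has mean at most $\epsilon$ on every cell of order at most $d$, then
\[
\|h^{=d}\|_2^2\le2^{461d^2\ell}\,\E[h]\,\epsilon^{1-2/\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Pulling a function back along the surjective homomorphism $A\mapsto Q_A$ preserves its norms and its decomposition by rank. The homomorphism maps the uniform measure on a restriction to the uniform measure on its image. The image of $\mathcal K(U_1,U_2)$ contains $\Q^{U_1+U_2}$. So the image of each coset is a disjoint union of cells of order $\dim(U_1+U_2)$.

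(a) By Theorem~\ref{thm:ekl}(a) it suffices to show that the pullback of $F$ is $(2,\theta^2+8\|F\|_2^2)$-global.

Suppose first that $U_1\cap U_2=0$. Choose a basis in which $U_1$ and $U_2$ are spanned by disjoint subsets of $\{e_1,e_2\}$. Whenever $j>2$, one of the entries $A_{ij},A_{ji}$ is unconstrained. The image of $\mathcal K(U_1,U_2)$ therefore contains every monomial except possibly $x_1^2,x_2^2,x_1x_2$. Its index is at most $8$, so the mean of $F^2$ on a coset is at most $8\|F\|_2^2$.

Otherwise $U_1=U_2$ is a line, which we take to be spanned by $e_n$. We must bound the mean of $F^2$ on a corresponding cell $C$ of order one. Write
\[
N=\begin{pmatrix}N'&y\\ y^T&c\end{pmatrix}.
\]
On $C$ the character $\chi_N$ restricts to $\pm\chi_{N'}$. The terms with $N'=0$ sum to $\E[F\mid C]$. If $y\notin\operatorname{im}N'$, then $\rank N=\rank N'+2$. Hence $N'\ne0$ and $\rank N\le2$ force $y\in\operatorname{im}N'$, so each $N'\neq0$ arises from at most $4\cdot2=8$ such matrices $N$. Parseval's identity and Cauchy--Schwarz give $\E[F^2\mid C]\le\theta^2+8\|F\|_2^2$.

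(b) Write $h=\int_0^1h_y\,dy$ with $h_y=\one[h>y]$. Since $h_y\le h/y$, the pullback of $h_y$ is $(d,\epsilon/y)$-global. Theorem~\ref{thm:ekl}(b), the triangle inequality and Cauchy--Schwarz give
\[
\|h^{=d}\|_2^2\le2^{460d^2\ell}\epsilon^{1-2/\ell}\Big(\int_0^1\E[h_y]^{1/2}\,y^{1/\ell-1/2}\,dy\Big)^2\le2^{460d^2\ell}\epsilon^{1-2/\ell}\,\E[h]\cdot\frac\ell2.\qedhere
\]
\end{proof}

\section{Multi-Copy Quantum Statistical Query Learning}

Throughout, $\tau\in(0,1/2)$, and $\Lambda$ and $r$ are as in \eqref{eq:param}. Success probabilities refer to the uniform distribution.

\subsection{Positive Results}

\begin{theorem}[Learning Stabilizer States]\label{thm:upper}
Let $r\le\max\{2,\frac12\log\Lambda\}$. There is a deterministic algorithm that learns at least a $\beta$ fraction of $\Stab(n)$ from
\[
O\big(1+n^2/\log(1/\tau)+(1+r)2^{-r}\Lambda\big)
\]
queries to $\MQ$. Each query can be implemented by measuring the copies separately in stabilizer bases.
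\end{theorem}

Let $t\ge0$ be the largest integer with $2\tau<2^{-t}$, and put $\kappa=(k-2)_+$. An expectation that is known to be a multiple of $2^{-t}$ can be recovered exactly by rounding the answer. Since $2^{-t}\le4\tau$, we have
\begin{equation}\label{eq:t}
t+1=\Theta(\log(1/\tau)),\qquad2^{n-\kappa-2t}\le64\Lambda.
\end{equation}

The \emph{Parity Problem of Size $j$} concerns a distribution of pairs $(x,y)\in\F^j\times\F$ with $x$ uniform. In the \emph{null} case, $y$ is an independent uniform bit. In the \emph{planted} case, $y=z\cdot x+b$ for unknown $z$ and $b$. The task is to decide which case holds and, in the planted case, to find $z$ and $b$. A query is a $[-1,1]$-valued function of $k$ independent samples, whose mean is returned with tolerance $\tau$.

\begin{lemma}[Solving Parity Problems]\label{lem:parity}
Put $v(j)=\min\{(j-\kappa)_+,2t\}$. The parity problem of size $j$ can be solved deterministically from $O(T(j))$ queries, where $T$ is the non-decreasing function
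\[
T(j)=1+\frac j{t+1}+2^{j-\kappa-2t}+\log\frac{2t+1}{2t+1-v(j)}.
\]
\end{lemma}

\begin{proof}
Partition the coordinates into sets $E,G,V,W$ (eliminated, guessed, masked and read) with
\begin{equation}\label{eq:budget}
|E|\le\kappa,\qquad\lceil|V|/2\rceil+2|W|\le t,
\end{equation}
and let $a\in\F^G$. We claim that one query decides whether the distribution is planted with $z_G=a$, and if so returns $z_W$.

We cancel the coordinates in $E$ by summing samples, as in \cite{BKW03}. If $E=\varnothing$, use the first sample. Otherwise $|E|\le k-2$, so the $k$ vectors $(x_E^{(i)},1)$ are linearly dependent. By a fixed rule that looks only at these vectors, choose a nonempty subset summing to zero. It has even size. Add up the corresponding samples. In both cases we obtain a pair $(x,y)$ with $x_E=0$ and all other coordinates of $x$ uniform. In the null case $y$ is independent and uniform. In the planted case $y+z\cdot x$ is constant.

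Pair up the coordinates in $V$ and let $B(x_V)=(-1)^{x_1x_2+x_3x_4+\cdots}$. If $|V|$ is odd, multiply $B$ by the indicator that the unpaired coordinate is zero. Every Fourier coefficient of $B$ is $\pm2^{-\lceil|V|/2\rceil}$. Fix a bijection $\iota:\F^W\to\{1,\dots,2^{|W|}\}$ and query
\[
(-1)^{y+a\cdot x_G}\,B(x_V)\cdot4^{-|W|}\sum_{w\in\F^W}\iota(w)(-1)^{w\cdot x_W}\in[-1,1].
\]
The mean is zero unless the distribution is planted with $z_G=a$. In that case it is $\pm2^{-\lceil|V|/2\rceil-2|W|}\iota(z_W)$. By \eqref{eq:budget} the mean is a multiple of $2^{-t}$, which proves the claim.

The algorithm starts with $|E|=\min\{j,\kappa\}$, $|V|=v(j)$ and $W=\varnothing$, and tries all $2^{(j-\kappa-2t)_+}$ guesses $a$. If none is accepted, it reports the null case. Otherwise it knows $z_G$. From now on, each coordinate that it learns is moved to $G$.

Next it empties $V$. Let $\delta=2t-|V|$. If $\delta<4$, it moves one coordinate from $V$ to $G$ and learns its value by guessing $0$. If $\delta\ge4$, it moves $\min\{|V|,\lfloor\delta/4\rfloor\}$ coordinates from $V$ to $W$ and reads them. Both moves respect \eqref{eq:budget}. Every step except possibly the last multiplies $\delta+1$ by at least $9/8$. As $\delta+1$ runs from $2t+1-v(j)$ to $2t+1$, this takes $O(T(j))$ queries.

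Finally it empties $E$, reading $\lfloor t/2\rfloor$ coordinates at a time, or guessing one at a time if $t<2$. This takes $O(1+j/(t+1))$ queries. One query of $(-1)^{y+z\cdot x}$ on the first sample then gives $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $t\le4n$. The algorithm builds a Clifford circuit that maps the unknown state to $\ket{0^n}$. Each query applies the current circuit to every copy, measures in the computational basis, and evaluates a function of the outcomes. We maintain a set $J$ of qubits, initially empty, whose joint outcome is uniform.

\emph{First phase.} Consider the qubits $i=1,\dots,n$ in turn. Let $x$ be the outcome on $J$ and $y$ the outcome on $i$. The pair is uniform on an affine subspace that projects onto $\F^J$, so it is an instance of the parity problem. In the null case, add $i$ to $J$. In the planted case, append the CNOT and NOT gates that add $z\cdot x+b$ to qubit $i$. This puts that qubit in the state $\ket0$. At the end the state has full support on $J$ and is $\ket0$ elsewhere. The gates only permute basis vectors, so $|J|$ equals the dimension $D$ of the original support.

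\emph{Second phase.} A state with full support on $J$ has no non-identity stabilizer of the form $\pm Z^z$. The map sending a stabilizer to its $X$-part is therefore a bijection onto $\F^J$. So for $i\in J$ there is a stabilizer $\pm Z^z\otimes P$, where $Z^z$ acts on $J\setminus\{i\}$ and $P\in\{X,Y\}$ acts on $i$. For each choice of $P$, tentatively rotate $P$ to $Z$ and solve the resulting parity problem of size $|J|-1$. At least one of the two is planted. Keep that rotation, set qubit $i$ to $\ket0$ as before, and remove it from $J$. The remaining state has full support. Repeat until $J$ is empty.

\emph{Success probability.} Put $e=(\lfloor r\rfloor-2)_+\le n$, and abort if $|J|$ ever exceeds $n-e$. The algorithm succeeds whenever $D\le n-e$. If $e=0$, this covers all states. If $e\ge1$, then by \eqref{eq:number} the fraction of states with $D=n-e$ is
\[
\frac{2^{n+\Delta(n-e)}\gauss ne}{|\Stab(n)|}\ge2^{-\Delta(e)-2}\ge2^{-(e+2)^2/2}\ge\beta.
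\]

\emph{Cost.} Both phases together use $O\big(\sum_{i=0}^{n-1}T(\min\{i,n-e\})\big)$ queries. The first two terms of $T$ contribute $O(n+n^2/(t+1))$. By \eqref{eq:t}, the third contributes at most
\[
64(e+1)2^{-e}\Lambda=O\big((1+r)2^{-r}\Lambda\big).
\]
With $n_0=(n-\kappa-2t)_+$, the fourth contributes at most
\[
\log\frac{(2t+1)^{2t+1}}{(2t+1)!}+n_0\log(2t+1)=O(1+t+n_0^2)=O(1+t+\sqrt\Lambda).
\]
The assumption on $r$ gives $\sqrt\Lambda\le1+4\cdot2^{-r}\Lambda$, and $t\le4n$ gives $n+t=O(n^2/(t+1))$. This proves the bound for $t\le4n$.

Now let $t>4n$, and put $R=2^{t-2n}\ge2^{t/2}$. Consider the single-copy observable $O=2^{-t}\sum_Pc_PP$. The sum is over the $4^n$ Pauli strings, and the $c_P$ are independent and uniform in $\{0,\dots,R-1\}$. We have $\|O\|_{\rm op}\le1$, and $O$ can be implemented by measuring a random Pauli string. Its expectation in a stabilizer state is a multiple of $2^{-t}$, so one query reveals it exactly. Two distinct states differ in some Pauli expectation, and hence give the same value with probability at most $1/R$. By a union bound over pairs, some fixed list of $\lfloor2\log|\Stab(n)|/\log R\rfloor+1=O(1+n^2/t)$ such queries separates all stabilizer states.
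\end{proof}

\subsection{Hardness for Any Number of Copies}

We prove the lower bounds for phase states. The following observation shows that this suffices.

\begin{lemma}[Reduction to Phase States]\label{lem:reduce}
An algorithm that learns $\Stab(n)$ with probability $\beta$ yields an algorithm that learns the $n$-qubit phase states with probability $\beta$, from the same number of queries to $\MQ$.
\end{lemma}

\begin{proof}
For a uniformly random Clifford unitary $U$ and any $Q$, the state $U\psi_Q$ is uniform in $\Stab(n)$. So some fixed $U$ satisfies $\E_Q[g_\A(U\psi_Q)]\ge\beta$. Replace each query $O$ by $(U^\dagger)^{\otimes k}OU^{\otimes k}$, and apply $U^\dagger$ to the output.
\end{proof}

\begin{theorem}[Multi-Copy Hardness]\label{thm:simple}
For all $n,k\ge1$ and $\beta\in(0,1]$, learning the $n$-qubit phase states, or $\Stab(n)$, with probability $\beta$ from $q$ queries to $\MQ$ requires
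\[
q+1\ge\beta\tau^22^{n-k-8}.
\]
\end{theorem}

For a query $O$ put $f_O(Q)=\bra{\psi_Q}^{\otimes k}O\ket{\psi_Q}^{\otimes k}$. The theorem rests on the following description of its spectrum.

\begin{lemma}[Fourier Decay]\label{lem:decay}
Let $m=n-k\ge2$, and put
\[
w_1=2^{1-m},\qquad w_d=2^{7+((m-d)_+^2-m^2)/4}\quad(d\ge2).
\]
For every query $O$ there are numbers $b(N)\ge0$ with $\sum_Nb(N)\le1$ such that
\[
\widehat{f_O}(N)^2\le w_{\rank N}\,b(N)\qquad\text{for all }N\ne0.
\]
In particular, $\mathbf{Var}[f_O]\le2^{8-m}$.
\end{lemma}

\begin{proof}
Label the computational basis of the $k$ copies by matrices $X\in\F^{n\times k}$. The amplitude of $\ket X$ in $\ket{\psi_Q}^{\otimes k}$ is $2^{-nk/2}\chi_{XX^T}(Q)$. We group the basis vectors by their character, as is done for $\mathbb Z_4$-valued forms in \cite{CCLW26}. Let $\pi$ be the distribution of $XX^T$ for uniform $X$, and let $\mathcal R$ be its support. For $S\in\mathcal R$ let $\ket S$ be the normalized uniform superposition of all $X$ with $XX^T=S$. These vectors are orthonormal, and
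\[
\ket{\psi_Q}^{\otimes k}=\sum_{S\in\mathcal R}\sqrt{\pi(S)}\,\chi_S(Q)\ket S.
\]
With sums over those $S$ for which both $S$ and $S+N$ lie in $\mathcal R$, we get
\[
\widehat{f_O}(N)=\sum_S\sqrt{\pi(S)\pi(S+N)}\,\bra{S+N}O\ket S.
\]
Cauchy--Schwarz gives $\widehat{f_O}(N)^2\le b(N)\sum_S\pi(S+N)$, where
\[
b(N)=\sum_S\pi(S)\,|\bra{S+N}O\ket S|^2.
\]
Bessel's inequality gives $\sum_Nb(N)\le\sum_{S\in\mathcal R}\pi(S)\|O\ket S\|^2\le1$. Every matrix in $\mathcal R$ has rank at most $k$. It therefore remains to show that, for $\rank N=d$,
\begin{equation}\label{eq:rank}
\Pr_X[\rank(XX^T+N)\le k]\le w_d.
\end{equation}

If $d=1$, then $N=vv^T$ with $v\ne0$, and $XX^T+N=(v\mid X)(v\mid X)^T$. This has rank $k+1$ whenever the columns of $(v\mid X)$ are independent. They are dependent with probability at most $\sum_{i=1}^k2^{i-n}\le w_1$.

For $d\ge2$ put $j=\lfloor m/2\rfloor$. We count the $j$-dimensional subspaces $Y\le\ker(XX^T+N)$. For such a $Y$, the subspace $Y_0=Y\cap\ker X^T$ lies in $\ker N$. The number of pairs $Y_0\le Y$ with $Y_0\le\ker N$, $\dim Y_0=i$ and $\dim Y=j$ is
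\[
\gauss{n-d}i\gauss{n-i}{j-i}\le16\cdot2^{i(n-d-i)+(j-i)(n-j)}.
\]
Fix such a pair. The event $Y\cap\ker X^T=Y_0$ has probability at most $2^{-ki}$. Condition on a restriction $X^T|_Y$ for which it holds. Let $y_1,\dots,y_{j-i}$ be a basis of a complement of $Y_0$ in $Y$, and let $y'_1,\dots,y'_{n-j}$ be a basis of a complement of $Y$ in $\F^n$. The vectors $X^Ty_a$ are fixed and linearly independent. The vectors $X^Ty'_c$ are still independent and uniform. The inclusion $Y\le\ker(XX^T+N)$ requires
\[
(X^Ty'_c)\cdot(X^Ty_a)=(y'_c)^TNy_a\qquad\text{for all }a,c,
\]
which has probability $2^{-(j-i)(n-j)}$. The expected number of subspaces $Y$ is thus at most
\[
16\sum_{i\ge0}2^{i(m-d-i)}\le64\cdot2^{(m-d)_+^2/4}.
\]
If $\rank(XX^T+N)\le k$, the kernel has dimension at least $m$. It then contains at least $2^{j(m-j)}\ge2^{(m^2-1)/4}$ subspaces of dimension $j$. Markov's inequality gives \eqref{eq:rank}.

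The variance bound follows from Parseval's identity, since $w_d\le2^{8-m}$ for all $d\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The claim is trivial for $n-k<2$. Otherwise apply \eqref{eq:additive} to the phase states, with reference function $O\mapsto\E[f_O]$. Chebyshev's inequality and Lemma~\ref{lem:decay} give $\beta\le2^{-\Delta(n)}+256q/\Lambda$. Since $\Lambda\le2^{\Delta(n)}$, this implies the bound. Lemma~\ref{lem:reduce} extends it to $\Stab(n)$.
\end{proof}

\begin{corollary}[Brickwork Clifford Circuits]\label{cor:depth}
Let $n,d\ge2$. Suppose an algorithm identifies the output state of every $n$-qubit brickwork Clifford circuit of depth $d$ with probability at least $1/2$, from $q$ queries to $\MQ$. Then $q+1\ge\tau^22^{\min\{d,n\}-k-9}$.
\end{corollary}

\begin{proof}
Put $n'=\min\{d,n\}$. In $n'$ brickwork layers of swaps on $n'$ wires, each pair of qubits meets exactly once \cite{KMW18}. Multiply each swap by an optional controlled-$Z$ gate. Absorb a Hadamard gate and an optional $Z$ gate into the first gate that touches each qubit. These circuits prepare every phase state on the first $n'$ qubits and leave the others in $\ket0$. Now apply Theorem~\ref{thm:simple}.
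\end{proof}

\subsection{Hardness at Small Success Probability}

\begin{theorem}[Optimal Dependence on $\beta$]\label{thm:small}
Suppose that $\log\Lambda\ge(10^5+1)(r+2)$. Learning the $n$-qubit phase states, or $\Stab(n)$, with probability $\beta$ from $q$ queries to $\MQ$ requires
\[
q\ge2^{-17}(1+r)2^{-r}\Lambda.
\]
\end{theorem}

The main ingredient is a version of Chebyshev's inequality that survives conditioning on a small event, provided the event is not concentrated on a cell.

\begin{lemma}[Relative Concentration]\label{lem:relative}
Let $L\ge1$ be an integer with $\log\Lambda\ge10^5L$, and let $1\le K\le2^L$. Let $g:\Q_n\to[0,1]$ have mean $\gamma\ge2^{-L^2}$. Suppose that $\E[g\mid C]\le K^j\gamma$ for every $j$ and every cell $C$ of order $j$. Then every query $O$ satisfies
\[
\E\big[g\cdot\one[|f_O-\E f_O|>\tau]\big]\le2^{14}K\gamma/\Lambda.
\]
\end{lemma}

\begin{proof}
Put $m=n-k$, so that $m\ge10^5L$, and set
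\[
\eta=2^{8-m}=256\tau^2/\Lambda,\qquad\theta^2=\tau^22^{-51201L}/18.
\]
The assumptions imply
\begin{equation}\label{eq:theta}
\eta/\theta^2\le2^{13+51201L}/\Lambda\le1/(8K).
\end{equation}
Write $f_O-\E f_O=F+H$, where $F=f_O^{=1}+f_O^{=2}$. Lemma~\ref{lem:decay} gives $\|F\|_2^2\le\eta$.

We split $F$ further by an energy decrement. Start with an empty family $\mathcal C$ of cells of order one. Let $F_1$ be the orthogonal projection of $F$ onto the span of their indicators, and let $F_2=F-F_1$. While some cell $C$ of order one has $|\E[F_2\mid C]|>\theta$, add it to $\mathcal C$ and recompute. Each addition lowers $\|F_2\|_2^2$ by at least $\theta^22^{-n}$, because subtracting $\E[F_2\mid C]\one_C$ already does so. The process therefore stops with
\begin{equation}\label{eq:few}
|\mathcal C|\,2^{-n}\le\eta/\theta^2\le1/(8K).
\end{equation}
Both $\|F_1\|_2^2$ and $\|F_2\|_2^2$ are at most $\eta$. If $|f_O-\E f_O|>\tau$, then one of $|F_1|,|F_2|,|H|$ exceeds $\tau/3$. We treat the three cases in turn.

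\emph{The structured part.} Write $F_1=\sum_{C\in\mathcal C}a_C\one_C$ and $\sigma=2^{-n}\sum_Ca_C^2$. We have $\sum_{C\ne C'}|a_Ca_{C'}|\le|\mathcal C|\sum_Ca_C^2$. So \textbf{C1} and \eqref{eq:few} give
\[
\eta\ge\|F_1\|_2^2\ge(1-2|\mathcal C|2^{-n})\sigma\ge\sigma/2.
\]
In the same way, the hypothesis on cells of orders one and two gives
\[
\E[gF_1^2]\le\gamma\,(K+2K^2|\mathcal C|2^{-n})\,\sigma\le2K\gamma\sigma\le4K\gamma\eta.
\]
By Markov's inequality,
\begin{equation}\label{eq:F1}
\E\big[g\cdot\one[|F_1|>\tau/3]\big]\le36K\gamma\eta/\tau^2=9216K\gamma/\Lambda.
\end{equation}

\emph{The rest of the low ranks.} By \textbf{C2}, $F_2$ has degree at most two. Its mean on each cell of order one is at most $\theta$ in absolute value, and $8\|F_2\|_2^2\le\theta^2$ by \eqref{eq:theta}. Choose a power of two $\ell\in[4L,8L)$. Then $800\ell^2\le51200L^2$ and $\ell/2-1\ge L$. Lemma~\ref{lem:hyper}(a) and Markov's inequality give
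\begin{equation}\label{eq:F2}
\Pr[|F_2|>\tau/3]\le\frac{9\eta}{\tau^2}\,2^{800\ell^2}\Big(\frac{18\theta^2}{\tau^2}\Big)^{\ell/2-1}\le\frac{9\eta}{\tau^2}\,2^{-L^2}\le2304\gamma/\Lambda.
\end{equation}

\emph{The high ranks.} Let $h=g\cdot\one[H>\tau/3]$ and $\alpha=\E[h]$. We claim that
\begin{equation}\label{eq:level}
\|h^{=d}\|_2^2\le\alpha\gamma\,2^{4000Ld}\qquad\text{for all }d\ge1.
\end{equation}
For $d>L$ this follows from $\|h\|_2^2\le\alpha\le\alpha\gamma2^{L^2}$. For $d\le L$, apply Lemma~\ref{lem:hyper}(b) with $\epsilon=2^{Ld}\gamma$ and a power of two $\ell\in[4L/d,8L/d)$. Here $461d^2\ell\le3688Ld$ and $\gamma^{-2/\ell}\le2^{Ld/2}$, which gives \eqref{eq:level}.

For $3\le d\le m$ we have $md/2-d^2/4\ge m+md/12$. Indeed, the difference is concave in $d$, and it is non-negative at both endpoints when $m\ge9$. Thus $w_d\le2^{7-m-md/12}$ in this range, while $w_d=2^{7-m^2/4}$ for $d>m$. Lemma~\ref{lem:decay} and Cauchy--Schwarz now give
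\begin{align*}
(\tau\alpha/3)^2\le\big(\E[hH]\big)^2&\le\sum_{d\ge3}w_d\,\|h^{=d}\|_2^2\\
&\le\alpha\gamma\Big(2^{7-m}\sum_{d=3}^m2^{d(4000L-m/12)}+2^{7+L^2-m^2/4}\Big)\le\alpha\gamma\,2^{-m},
\end{align*}
where the last step uses $m\ge10^5L$. Hence $\alpha\le9\gamma/\Lambda$. The same holds with $-H$ in place of $H$.

Adding these two bounds to \eqref{eq:F1} and \eqref{eq:F2}, and using $g\le1$, proves the lemma.
\end{proof}

We now apply Theorem~\ref{thm:general}. Passing to a cell of maximal weighted density is the usual way to obtain a global function, as in \cite{EKL24}. Here the cell is chosen anew for each query, which gains the factor $1+r$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By Lemma~\ref{lem:reduce} we may take the phase states as sources. Put $L=\lceil r\rceil+1$, so that $r+1\le L\le r+2\le n$. Let $\mathcal M$ consist of the measures
\[
\lambda_C(g)=2^{\Delta(L-j)}\,\E[g\mid C],\qquad C\text{ a cell of order }j\in\{0,\dots,L\}.
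\]
We check the hypotheses of Theorem~\ref{thm:general} with $u=1$, $a=0$ and $p=2^{14+L}/\Lambda\le1/2$.

A single state has $\lambda_C$-measure at most $2^{\Delta(L-j)-\Delta(n-j)}\le1$. This is (i).

For (ii), suppose $\Phi(g)>1$, and let the maximum be attained at a cell $C$ of order $j$. Then $j<L$. Put $\gamma=\E[g\mid C]$ and $K=2^{L-j}$, and note that $\gamma>2^{-\Delta(L-j)}\ge2^{-L^2}$. Let $C'\subseteq C$ be a cell of order $j+i$. If $i\le L-j$, maximality gives
\[
\E[g\mid C']\le2^{\Delta(L-j)-\Delta(L-j-i)}\gamma\le K^i\gamma.
\]
If $i>L-j$, then $\E[g\mid C']\le1<2^{\Delta(L-j)}\gamma\le K^i\gamma$.

By \textbf{C3} we may regard $C$ as the phase states on $n-j$ qubits. This replaces $\Lambda$ by $2^{-j}\Lambda$, whose logarithm is still at least $10^5L$. Lemma~\ref{lem:relative} gives, for every query $O$,
\[
\E\big[g\cdot\one[|f_O-\E[f_O\mid C]|>\tau]\;\big|\;C\big]\le\frac{2^{14}K\gamma}{2^{-j}\Lambda}=p\gamma.
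\]
After multiplication by $2^{\Delta(L-j)}$, this is (ii) with the reference function $O\mapsto\E[f_O\mid C]$.

The cell of order zero shows that $\Phi(g_\A)\ge2^{\Delta(L)}\beta\ge2^{\Delta(L)-(L-1)^2/2}\ge2^L$. Since $1-p\ge2^{-2p}$ for $p\le1/2$, Theorem~\ref{thm:general} yields $2pq\ge L$. Hence
\[
q\ge2^{-15}L\,2^{-L}\Lambda\ge2^{-17}(1+r)2^{-r}\Lambda.\qedhere
\]
\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}.

For the lower bound, $\log\Lambda\le n$ and the assumption on $r$ give $\log(1/\beta)\le\max\{2,n^2/8\}$. By \eqref{eq:number}, $\log|\Stab(n)|\ge n+\Delta(n)+\log(3/2)$. Therefore $\log(\beta|\Stab(n)|)\ge n^2/4$. As $\lceil1/\tau\rceil\le\tau^{-2}$, Lemma~\ref{lem:count} gives
\[
q\ge\frac{n^2}{8\log(1/\tau)},
\]
and in particular $q\ge1$.

If $\log\Lambda<10^6$, then $(1+r)2^{-r}\Lambda$ is bounded by an absolute constant, and we are done. Otherwise $r+2\le4\cdot10^{-6}\log\Lambda$. Theorem~\ref{thm:small} then applies and gives the remaining term.
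\end{proof}

\end{document}
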